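\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem*{Th*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aff}{\mathrm{aff}}

\begin{document}

\title[Least informative rank-1 qubit POVMs]{Least informative rank-1 qubit POVMs\\ and the finite-size correction to subentropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The informational power of a rank-$1$ qubit POVM is at least $\ln2-1/2$, the value for the uniform POVM with a continuum of outcomes. We ask how closely this value can be approached with $k$ outcomes. We show that the least excess is $(C+o(1))k^{-2}$ as $k\to\infty$, whether or not the POVM is required to be normalized, where $C=1.17195\ldots$ is a constant of the triangular lattice. For $k=2,3,4,6,12$ the minimizer is unique up to rotation and highly symmetric. For every fixed non-pure qubit state we also find the leading amount by which the accessible information of $k$ pure states with this average must exceed the subentropy, both for arbitrary and for equal probabilities. The proofs treat mutual information as a biharmonic potential on the Bloch sphere. The sharp constant in the lower bounds relies on the Gaussian minorants for the triangular lattice recently constructed by OpenAI; the matching constructions do not.

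\medskip
\noindent Keywords: POVM, informational power, accessible information, subentropy, triangular lattice

\noindent MSC: 81P15, 81P45, 94A17, 31A30, 52C35, 65D32
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A measurement whose elements have rank one cannot be entirely uninformative. Whichever such measurement is performed on a qubit, a sender who prepares suitable states can transmit through it at least $\ln2-1/2\approx0.19315$ nats. The largest amount that can be transmitted through a positive-operator valued measure (POVM) $\Pi$ is its \textsl{informational power} $W(\Pi)$ \cite{DDS,Ore}. The bound just quoted \cite{DBO} comes from a theorem of Jozsa, Robb and Wootters \cite{JRW}: the \textsl{accessible information} of an ensemble of pure states with average $\rho$ is at least the \textsl{subentropy} $Q(\rho)$. Both bounds are attained by continuous objects, the uniform POVM and the so-called Scrooge ensemble.

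S\l omczy\'nski and Szymusiak \cite{SS} computed the informational power of all highly symmetric qubit POVMs, by showing that the best input states are those orthogonal to the POVM elements. They compared their values with $\ln2-1/2$, and noticed that the entropy of the outcomes depends less and less on the pure input state as the polyhedron acquires more vertices. The list of highly symmetric polyhedra ends at thirty vertices, however. This suggests the following questions: which rank-$1$ POVM with $k$ outcomes is the least informative, and how much information must it let through merely because it is finite? We are not aware of an earlier treatment of them.

We prove that \textit{the least informational power of a rank-$1$ qubit POVM with at most $k$ outcomes is}
\begin{equation}\label{introW}
\ln2-\frac12+\frac{C+o(1)}{k^2},\qquad
C:=\frac32\Big(1-\frac1{2^2}+\frac1{4^2}-\frac1{5^2}+\frac1{7^2}-\cdots\Big)\approx1.17195,
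\end{equation}
\textit{as $k\to\infty$.} The same formula holds in the class of normalized POVMs considered in \cite{SS}. Along any sequence of POVMs realizing \eqref{introW}, the states orthogonal to the POVM elements transmit the informational power up to $o(k^{-2})$. Thus the phenomenon found in \cite{SS} reappears asymptotically, with extremality in place of symmetry. For $k=2,3,4,6,12$ the problem can be solved exactly, and the minimizers are the digon, triangle, tetrahedron, octahedron and icosahedron.

Formula \eqref{introW} is accompanied by a second term in the Jozsa--Robb--Wootters theorem for qubits. Fix a qubit state $\rho$ whose Bloch vector has length $r<1$. Then, as $k\to\infty$, \textit{the least accessible information of $k$ pure states with average $\rho$ exceeds $Q(\rho)$ by}
\[
(1-r^2)^2\Big(\frac{\artanh r}{r}\Big)^{3}\,\frac{C+o(1)}{k^2},
\qquad\text{\textit{or by}}\qquad
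\frac{1+r^2}{(1-r^2)^2}\,\frac{C+o(1)}{k^2}
\]
\textit{if the states have to be equiprobable.} In the first problem the states of an optimal ensemble are asymptotically distributed according to the cube root of the Scrooge density.

The closest earlier results are of three kinds. Dall'Arno \cite{D15} bounded the informational power of $t$-designs from above, and found the tetrahedron, octahedron and icosahedron to be the \emph{most} informative qubit designs of their strength. Borodachov \cite{Bor}, using the universal optimality theorem of Cohn and Kumar \cite{CK}, proved that these three solids minimize the maximum of any bounded completely monotone potential among configurations with the same number of equal charges. Our exact result for small $k$ is an easy extension of this to unequal weights. For large $k$, the order of magnitude of extreme values of Riesz potentials was studied by Wagner \cite{Wag}, see also \cite{BMMS}, while the triangular lattice has long been expected to govern the asymptotics of minimal energy on the sphere \cite{KS,BHS}. Its universal optimality in the plane was recently established in \cite{OAI}, with computer assistance, and we use the auxiliary functions constructed there. Energy, however, is an average of the potential over the charges. Here we have to control the maximum of the potential, with the sharp constant, including the places where the lattice breaks down.

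The proof runs as follows. The excess of mutual information over subentropy is an average of a biharmonic potential, generated by the difference between the ensemble and the Scrooge ensemble. By duality, the excess of accessible information is the integral of a \emph{nonnegative} solution of a fourth order equation. Positivity allows us to estimate this integral separately on small pieces of the sphere, where the planar theorem applies. For the opposite inequality we glue pieces of triangular lattices and evaluate their potential by Poisson summation. The resulting peaks have unequal heights, and with equal weights they may be too high along the seams. We show that a displacement of the states of order $k^{-2}$ levels the peaks, so that only their mean height matters.

Sec.~\ref{Bloch} fixes the notation, and Sec.~\ref{Bih} derives the fourth order equation. Sec.~\ref{Few} treats small $k$. In Sec.~\ref{Tri} we collect what is needed about the triangular lattice. The lower estimates are proved in Sec.~\ref{Low} and the constructions are given in Sec.~\ref{Con}. They are combined into the main theorem in Sec.~\ref{Main}, which is compared with the highly symmetric values in Sec.~\ref{Comp}.

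\section{Ensembles and POVMs on the Bloch sphere}\label{Bloch}

Let $m$ be the normalized area measure on $S^2$ and $\vec\sigma$ the vector of Pauli matrices. A point $x\in S^2$ represents the pure state $(\mathbb I+x\cdot\vec\sigma)/2$. By an \textsl{ensemble} we mean a finitely supported probability measure $\mu=\sum_jw_j\delta_{x_j}$ on $S^2$. Its barycentre $a$ is the Bloch vector of the average state $\rho$, and we always assume that $r:=|a|<1$. An ensemble with $k$ elements is \textsl{equiprobable} if all $w_j=1/k$; as in \cite{SS}, the points may repeat.

We call $\mu$ \textsl{centred} if $a=0$. Centred measures correspond to rank-$1$ POVMs through $\Pi_j=w_j(\mathbb I+x_j\cdot\vec\sigma)$, and the equiprobable ones to \textsl{normalized} rank-$1$ POVMs.

Put $f(t):=(1-t)\ln(1-t)$, with $f(1):=0$. For a finite signed measure $\zeta$ on $S^2$ define its \textsl{potential} and \textsl{energy} by
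\[
T\zeta(u):=\int f(u\cdot x)\,d\zeta(x),\qquad E(\zeta):=\int T\zeta\,d\zeta .
\]
Where convenient, a function $\varphi$ is identified with the measure $\varphi m$.

Let $\nu=\sum_i\nu_i\delta_{u_i}$ be centred, and let the ensemble $\mu$ be measured by the POVM with elements $\nu_i(\mathbb I-u_i\cdot\vec\sigma)$. The joint probabilities are $w_j\nu_i(1-u_i\cdot x_j)$, so the mutual information is
\begin{equation}\label{mutual}
I(\mu,\nu)=\int\big(T\mu(u)-f(a\cdot u)\big)\,d\nu(u).
\end{equation}
Refining a POVM does not decrease mutual information. Hence the accessible information is $A(\mu)=\sup_\nu I(\mu,\nu)$, the supremum being taken over finitely supported centred $\nu$.

Suppose that $\mu$ is centred and corresponds to the POVM $\Pi$. Then \eqref{mutual} is also the information transmitted through $\Pi$ by the states $-u_i$ with probabilities $\nu_i$. In particular, $E(\mu)=I(\mu,\mu)$ is the information transmitted by the \textsl{orthogonal ensemble} $\sum_jw_j\delta_{-x_j}$. Moreover, $T\mu(u)$ is the relative entropy, with respect to $(w_j)$, of the outcome distribution in the state $-u$. The capacity of a channel does not exceed the maximal relative entropy of its outputs with respect to a fixed distribution. Therefore
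\begin{equation}\label{chain}
E(\mu)\le A(\mu)\le W(\Pi)\le\max_{S^2}T\mu .
\end{equation}

Finally, if $\lambda_\pm=(1\pm r)/2$ are the eigenvalues of $\rho$, its subentropy is
\[
Q(\rho)=-\frac{\lambda_+^2\ln\lambda_+-\lambda_-^2\ln\lambda_-}{\lambda_+-\lambda_-},
\]
with the limiting value $Q_0:=\ln2-1/2$ for $r=0$.

\section{Mutual information as a biharmonic potential}\label{Bih}

\subsection{The fourth order equation}
Let $\Delta$ be the Laplace--Beltrami operator on $S^2$, and put $\cL:=\Delta(\Delta+2)$. On spherical harmonics of degree $l$ this operator acts as multiplication by $(l-1)l(l+1)(l+2)$, so its kernel consists of the affine functions. The \textsl{Scrooge density} \cite{JRW} is
\[
s(x):=\frac{(1-r^2)^2}{(1-a\cdot x)^3}.
\]
Part (ii) of the next proposition is known in the theory of splines on the sphere \cite{BH,Han}. We include it because a single computation gives everything.

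\begin{proposition}\label{bih}
Let $\mu$ be an ensemble with barycentre $a$, and put $\omega:=\mu-sm$.
\begin{enumerate}[(i)]
\item The measure $sm$ is a probability measure with barycentre $a$, so $\omega$ annihilates affine functions.
\item The operator $T$ multiplies constants by $Q_0$, and spherical harmonics of degree $l\ge2$ by $2/((l-1)l(l+1)(l+2))$.
\item The \textsl{excess} $\eps=\eps(\mu):=A(\mu)-Q(\rho)$ equals $\sup_\nu\int T\omega\,d\nu$, the supremum being over finitely supported centred $\nu$.
\item There is $b\in\R^3$ such that $V(u):=\eps+b\cdot u-T\omega(u)$ satisfies
\[
V\ge0,\qquad\int V\,dm=\eps,\qquad\cL V=-2\omega .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $y:=1-a\cdot u$ and $c:=1-r^2$. On functions of $y$ the Laplacian acts by $g\mapsto((2y-y^2-c)g')'$. Thus $(\Delta+2)(y\ln y)=2\ln y+4-3y-c/y$, and applying $\Delta$ once more gives
\begin{equation}\label{Lf}
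\cL f(a\cdot u)=2\big(s(u)-1-3a\cdot u\big).
\end{equation}
The left-hand side is orthogonal to affine functions, which proves (i).

By (i), $sm$ tends weakly to $\delta_x$ as $a\to x\in S^2$. Hence $\cL f(x\cdot u)=2(\delta_x-1-3x\cdot u)$ in the sense of distributions. Since $T$ commutes with rotations, it acts by a scalar in each degree, and this identity determines the scalars for $l\ge2$. For $l=0$ we have $\frac12\int_0^2y\ln y\,dy=Q_0$. This proves (ii).

It follows that $T\mu(u)-f(a\cdot u)-T\omega(u)$ is annihilated by $\cL$, and so is affine. Its mean is
\[
Q_0-\frac1{2r}\int_{1-r}^{1+r}y\ln y\,dy=Q(\rho),
\]
with the obvious interpretation for $r=0$. Now \eqref{mutual} yields (iii).

By (iii), $\eps$ is the value at $0$ of the concave envelope of $T\omega$ on the unit ball. Let $\eps+b\cdot u$ be a supporting affine function there. Then $V\ge0$. The other two assertions hold because $\omega$ and $T\omega$ have no components of degree $0$ or $1$.
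\end{proof}

As a first consequence, for every smooth $\varphi$,
\begin{equation}\label{weak}
\Big|\int\varphi\,d\omega\Big|=\frac12\Big|\int V\,\cL\varphi\,dm\Big|\le\frac\eps2\max|\cL\varphi| .
\end{equation}
In particular, ensembles with barycentre $a$ whose excess tends to zero converge weakly to $sm$.

\subsection{Gaussian energies}
For $\tau>0$ put
\[
G_\tau(\zeta):=\iint e^{-\tau(1-x\cdot y)}\,d\zeta(x)\,d\zeta(y).
\]
The kernel is positive definite, so $G_\tau(\zeta)\ge0$. For $y\ge0$ we have
\[
y\ln y=\int_0^\infty\big(e^{-\tau y}-1+y(1-e^{-\tau})\big)\frac{d\tau}{\tau^2},
\]
since both sides vanish at $0$ and $1$ and have the same second derivative. Consequently,
\begin{equation}\label{gauss}
E(\zeta)=\int_0^\infty G_\tau(\zeta)\,\frac{d\tau}{\tau^2}\qquad\text{if $\zeta$ annihilates affine functions.}
\end{equation}
This already gives a bound of the right order, valid for every $k$.

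\begin{proposition}\label{simple}
Every rank-$1$ qubit POVM with at most $k$ outcomes satisfies $W(\Pi)>Q_0+k^{-2}$.
\end{proposition}

\begin{proof}
Keeping only the diagonal terms of $G_\tau(\mu)$, we get
\[
G_\tau(\mu-m)=G_\tau(\mu)-\frac{1-e^{-2\tau}}{2\tau}>\frac1k-\frac1{2\tau}.
\]
By \eqref{chain} and \eqref{gauss},
\[
W(\Pi)-Q_0\ge E(\mu-m)>\int_{k/2}^\infty\Big(\frac1k-\frac1{2\tau}\Big)\frac{d\tau}{\tau^2}=\frac1{k^2}.\qedhere
\]
\end{proof}

\section{Least informative POVMs with few outcomes}\label{Few}

In \cite{SS} Hermite interpolation bounds the informational power from above. Interpolating from the other side, as in \cite{CK}, one obtains a lower bound that requires no symmetry. For equal weights and $k=4,6,12$ the following statement can be deduced from \cite[Theorem~2.5]{Bor}. Linear programming bounds for weighted energies appear in \cite{BBD}.

\begin{theorem}\label{few}
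For $k=2,3,4,6,12$, the informational power of rank-$1$ qubit POVMs with at most $k$ outcomes is minimal precisely for the normalized POVMs represented by the digon, the equilateral triangle on a great circle, and the regular tetrahedron, octahedron and icosahedron, respectively.
\end{theorem}

\begin{proof}
Let $\mu_B$ be the uniform measure on the set $B$ in question, and put $c:=1/\sqrt5$. The inner products of distinct points of $B$ form the set $J$ equal to $\{-1\}$, $\{-1/2\}$, $\{-1/3\}$, $\{-1,0\}$ or $\{-1,-c,c\}$, and $B$ is a spherical $(2|J|-1)$-design. By \cite[Theorem~2]{SS} the function $T\mu_B$ is maximal on $B$. Hence all terms of \eqref{chain} coincide for $\mu_B$, and it suffices to show that $\mu_B$ is, up to rotation, the only minimizer of $E$.

Let $p$ be the polynomial of degree at most $2|J|-1$ that has the same values and first derivatives as $f$ on $J$. All derivatives of $f$ of order at least two are positive on $[-1,1)$. The error formula for Hermite interpolation therefore gives $f\ge p$ on $[-1,1]$, with equality only on $J$.

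If $|J|=1$, then $p$ is affine. Otherwise, by Newton's formula, $p$ is an affine function plus a positive combination of $(t+1)^2$ and $(t+1)^2t$ for the octahedron, and of
\[
(t+1)^2,\quad(t+1)^2(t+c),\quad(t+1)^2(t+c)^2,\quad(t+1)^2(t+c)(t^2-c^2)
\]
for the icosahedron. Each factor is a nonnegative combination of Legendre polynomials $P_l$; for the last one, $t^2-c^2=\frac23P_2(t)+\frac2{15}$. So the same is true of the products. For centred $\mu$ it follows that
\[
\iint p(x\cdot y)\,d\mu\,d\mu\ge p_0:=\iint p(x\cdot y)\,dm\,dm .
\]
Thus
\[
E(\mu)\ge p_0+(f(1)-p(1))\sum_jw_j^2\ge p_0+\frac{f(1)-p(1)}k=E(\mu_B).
\]

Equality forces $k$ distinct points with equal weights and with mutual inner products in $J$. For $k\le6$ this visibly determines $B$. For $k=12$ it does so because the icosahedron is the only set of twelve unit vectors in $\R^3$ with mutual inner products at most $1/\sqrt5$ \cite{FT}.
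\end{proof}

\section{The triangular lattice and local coordinates}\label{Tri}

Let $\Lambda\subset\R^2$ be the triangular lattice of covolume one. Its dual $\Lambda^*$ is a rotated copy of $\Lambda$. We use the Fourier transform $\widehat F(\xi)=\int F(z)e^{-2\pi i\xi\cdot z}dz$. The theta function $\Theta(\alpha):=\sum_{v\in\Lambda}e^{-\pi\alpha|v|^2}$ satisfies $\Theta(\alpha)=\alpha^{-1}\Theta(1/\alpha)$, and therefore
\begin{equation}\label{constC}
2\int_0^\infty\Big(\Theta(\alpha)-\frac1\alpha\Big)\frac{d\alpha}{\alpha^2}
=2\int_0^\infty t\,(\Theta(t)-1)\,dt
=\frac2{\pi^2}\sum_{v\in\Lambda\setminus\{0\}}|v|^{-4}=C .
\end{equation}
The last equality is the classical factorization of the Epstein zeta function of $\Lambda$: the lattice sum equals $\frac34\cdot6\cdot\frac{\pi^2}6$ times the series in \eqref{introW}.

The following result is used once, in Lemma~\ref{local}.

\begin{Th*}[OpenAI {\cite[Theorem~1.2]{OAI}}]
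For every $\alpha>0$ there is a real radial Schwartz function $F_\alpha$ on $\R^2$ such that $F_\alpha(z)\le e^{-\pi\alpha|z|^2}$ and $\widehat F_\alpha(\xi)\ge0$ everywhere, with equality in the first inequality on $\Lambda\setminus\{0\}$ and in the second on $\Lambda^*\setminus\{0\}$.
\end{Th*}

By Poisson summation these functions satisfy
\begin{equation}\label{sharp}
1-F_\alpha(0)+\widehat F_\alpha(0)=\Theta(\alpha).
\end{equation}

From now on $0<\delta<1/2$. Let $n$ be a smooth positive probability density on $S^2$. An \textsl{$(n,\delta)$-chart} is a diffeomorphism $z$ of an open cap onto an open subset of $\R^2$ that carries $nm$ to Lebesgue measure and satisfies
\begin{equation}\label{chart}
\frac1{1+\delta}\le\frac{n(y)\,(1-x\cdot y)}{2\pi|z(x)-z(y)|^2}\le1+\delta\qquad(x\ne y).
\end{equation}
Every point $x_0$ is the centre of such a cap. Indeed, take the Lambert equal-area projection $(z_1,z_2)$ centred at $x_0$, scaled so as to carry $m$ to Lebesgue measure, and replace it by
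\[
\Big(n(x_0)^{-1/2}\int_0^{z_1}n(t,z_2)\,dt,\ n(x_0)^{1/2}z_2\Big).
\]
This map carries $nm$ to Lebesgue measure. Its differential at $x_0$ is a similarity with ratio $(n(x_0)/4\pi)^{1/2}$, so \eqref{chart} holds on a small cap.

\begin{lemma}\label{part}
Given $n$, $\delta$ and a finite measure $\kappa$ on $S^2$, there are finitely many nonzero smooth functions $\chi_i\ge0$ with $\sum_i\chi_i^2=1$, whose supports $D_i$ have diameter less than $\delta$, lie in domains of $(n,\delta)$-charts, and satisfy $\sum_i\kappa(D_i)\le\kappa(S^2)+\delta$.
\end{lemma}

\begin{proof}
Cover $S^2$ by finitely many small closed caps with $\kappa$-null boundaries, each inside a chart. Taking successive differences, we get a partition into nonempty sets with $\kappa$-null boundaries. Choose smooth $\varphi_i\ge0$ positive on the closure of the $i$-th set and supported in a sufficiently small neighbourhood of it. Put $\chi_i:=\varphi_i/(\sum_j\varphi_j^2)^{1/2}$.
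\end{proof}

\section{Lower estimates}\label{Low}

The barycentre $a$ is fixed in this section and the next. Put
\[
Z:=\int s^{1/3}\,dm .
\]

\subsection{Localization}
We first show that the part of $\int V\,dm$ coming from a given region is bounded below in terms of the part of the ensemble lying there.

\begin{lemma}\label{loc}
For every smooth real function $\chi$ there is a constant $K$, depending only on $\chi$ and $a$, such that for every ensemble $\mu$ with barycentre $a$,
\[
\int\chi^2Vs\,dm\ge\int\chi^2V\,d\mu+\int_1^\infty G_\tau(\chi\omega)\frac{d\tau}{\tau^2}-K\eps^{9/8}.
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|_j$ for the norm of the Sobolev space $H^j(S^2)$, and note that $0\le\eps\le\ln2$. Since $\omega$ annihilates affine functions and $V\ge0$,
\[
E(\omega)=-\int V\,d\omega\le\int Vs\,dm\le\eps\max s .
\]
By Proposition~\ref{bih}(ii), both $\|\omega\|_{-2}$ and $\|T\omega\|_2$ are $O(\eps^{1/2})$. Also $|b|=3|\int uV\,dm|\le3\eps$, whence $\|V\|_2=O(\eps^{1/2})$. As $H^2$ embeds in the continuous functions, $\|V\|_{-2}=O(\int V\,dm)=O(\eps)$. By interpolation,
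\[
\|V\|_1\le\|V\|_2^{3/4}\|V\|_{-2}^{1/4}=O(\eps^{5/8}).
\]

The commutator of $\cL$ with multiplication by $\chi$ is a differential operator of order at most three. Hence $\|\cL(\chi V)+2\chi\omega\|_{-2}=O(\eps^{5/8})$. Split $\chi\omega=\zeta+\zeta'$, where $\zeta'$ is the sum of the components of degree $0$ and $1$. Inverting $\cL$ in degrees $l\ge2$, and noting that the components of $\chi V$ of degree $0$ and $1$ are $O(\eps)$, we get
\[
\|\chi V+T\zeta\|_2=O(\eps^{5/8}).
\]
We integrate $\chi V+T\zeta$ against $\chi\omega$, which has $H^{-2}$-norm $O(\eps^{1/2})$, and obtain
\[
\int\chi^2V\,d\mu-\int\chi^2Vs\,dm+E(\zeta)=O(\eps^{9/8}).
\]
By \eqref{weak}, $\zeta'$ has total variation $O(\eps)$. Hence
\[
G_\tau(\zeta)=G_\tau(\chi\omega)-G_\tau(\zeta')=G_\tau(\chi\omega)-O(\eps^2)
\]
uniformly in $\tau$. It remains to apply \eqref{gauss} to $\zeta$ and to discard the range $\tau<1$.
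\end{proof}

\subsection{The contribution of a small region}
The next lemma is a weighted, local version of the linear programming bound for energy \cite{CK,CdC}. Here and in Proposition~\ref{lower}, $k$ may run through any infinite set of integers.

\begin{lemma}\label{local}
Let the ensembles $\mu_k=\sum_jw_j\delta_{x_j}$ converge weakly to $sm$, and put $\omega_k:=\mu_k-sm$. Let $\chi\ge0$ be a nonzero smooth function supported in the domain of a $(1,\delta)$-chart. Put $M:=\int\chi^2s^2dm$, and suppose that
\[
\liminf_k\,k\sum_j\chi(x_j)^2w_j^2\ge d>0 .
\]
Then
\[
\liminf_k\,k^2\int_1^\infty G_\tau(\chi\omega_k)\frac{d\tau}{\tau^2}\ge C_\delta\frac{d^2}M,
\qquad
C_\delta:=2\int_0^\infty\Big(\Theta(\alpha)-\frac{1+\delta}\alpha\Big)_+\frac{d\alpha}{\alpha^2}.
\]
\end{lemma}

By \eqref{constC} and monotone convergence, $C_\delta\to C$ as $\delta\to0$.

\begin{proof}
Fix $\alpha>0$, and put $N:=Mk/d$ and $\tau:=\alpha N/(2+2\delta)$. For the points in the chart write $z_j:=z(x_j)$ and $c_j:=\chi(x_j)w_j$. By \eqref{chart} and the inequality $F_\alpha(z)\le e^{-\pi\alpha|z|^2}$,
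\begin{align*}
NG_\tau(\chi\mu_k)&\ge N\sum_{i,j}c_ic_je^{-\pi\alpha N|z_i-z_j|^2}\\
&\ge(1-F_\alpha(0))\,N\sum_jc_j^2+\int_{\R^2}\widehat F_\alpha\big(\xi/\sqrt N\big)\Big|\sum_jc_je^{-2\pi i\xi\cdot z_j}\Big|^2d\xi .
\end{align*}
We have $1-F_\alpha(0)\ge0$ and $\liminf N\sum_jc_j^2\ge M$. The exponential sum converges pointwise to the Fourier transform of $(\chi s)\circ z^{-1}$, whose squared $L^2$-norm is $M$. Since $\widehat F_\alpha\ge0$, Fatou's lemma and \eqref{sharp} give
\[
\liminf_kNG_\tau(\chi\mu_k)\ge M\Theta(\alpha).
\]

The kernel $2\tau e^{-\tau(1-x\cdot y)}$ is an approximate identity with respect to $m$, so its convolution with $\chi s$ converges uniformly to $\chi s$. Expanding the quadratic form $G_\tau$, we deduce that $2\tau\big(G_\tau(\chi\omega_k)-G_\tau(\chi\mu_k)\big)\to-M$. As $G_\tau\ge0$,
\[
\liminf_kNG_\tau(\chi\omega_k)\ge M\Big(\Theta(\alpha)-\frac{1+\delta}\alpha\Big)_+ .
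\]
Now substitute $\tau^{-2}d\tau=(2+2\delta)N^{-1}\alpha^{-2}d\alpha$, use $k/N=d/M$, and apply Fatou's lemma in $\alpha$.
\end{proof}

\subsection{Summation over the sphere}
What remains is to find the best distribution of the points among the regions, a step familiar from quantization theory \cite{Zad}.

\begin{proposition}\label{lower}
Let $\mu_k=\sum_jw_j\delta_{x_j}$ be ensembles with at most $k$ elements, barycentre $a$ and excess $\eps_k=O(k^{-2})$. Let $V_k$ be given by Proposition~\ref{bih}(iv). Then:
\begin{enumerate}[(i)]
\item $\liminf k^2\big(\eps_k-(\max s)^{-1}\int V_k\,d\mu_k\big)\ge CZ^3$, so $\liminf k^2\eps_k\ge CZ^3$;
\item if $k^2\eps_k\to CZ^3$, then $k^{-1}\sum_j\delta_{x_j}\to Z^{-1}s^{1/3}m$ weakly;
\item if $\mu_k$ is equiprobable with $k$ elements, then $\liminf k^2\eps_k\ge C\int s^{-1}dm$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{weak}, $\mu_k\to sm$ weakly. It suffices to argue along subsequences on which $k^{-1}\sum_j\delta_{x_j}$ has a weak limit $\kappa$; its mass is at most one. Apply Lemma~\ref{part} with this $\kappa$ and $n=1$. Put $s_i:=\max_{D_i}s$ and $M_i:=\int\chi_i^2s^2dm$.

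Since $V_k\ge0$, we have $\eps_k\ge\sum_is_i^{-1}\int\chi_i^2V_ks\,dm$. Moreover, $\eps_k^{9/8}=o(k^{-2})$. Lemmas~\ref{loc} and~\ref{local} therefore give
\begin{equation}\label{sum}
\liminf_kk^2\Big(\eps_k-\frac1{\max s}\int V_k\,d\mu_k\Big)\ge C_\delta\sum_i\frac{d_i^2}{s_iM_i},
\end{equation}
whenever $d_i$ satisfies the hypothesis of Lemma~\ref{local} for $\chi_i$.

In case (iii) we may take $d_i=\int\chi_i^2s\,dm$. Then $M_i\le s_id_i$, so the sum in \eqref{sum} is at least $\sum_is_i^{-2}\int\chi_i^2s\,dm$. This tends to $\int s^{-1}dm$ as $\delta\to0$.

In general, choose $\kappa_i>\kappa(D_i)$ with $\sum_i\kappa_i\le\kappa(S^2)+2\delta$. For large $k$ the closed set $D_i$ contains at most $\kappa_ik$ of the points. By the Cauchy--Schwarz inequality we may take $d_i=(\int\chi_is\,dm)^2/\kappa_i$. Put $\beta_i:=Z^{-1}\int\chi_i^2s^{1/3}dm$, so that $\sum_i\beta_i=1$. Using $M_i\le s_i\int\chi_is\,dm$ and $\chi_i\ge\chi_i^2$, we get
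\[
\frac{d_i^2}{s_iM_i}\ge\frac{(\int\chi_is\,dm)^3}{s_i^2\kappa_i^2}\ge(1-O(\delta))\,Z^3\,\frac{\beta_i^3}{\kappa_i^2},
\]
where the implied constant depends only on $a$. The inequality $t^3\ge3t-2+2(t-1)^2$, valid for $t\ge0$, and the Cauchy--Schwarz inequality yield
\[
\sum_i\frac{\beta_i^3}{\kappa_i^2}\ge3-2\sum_i\kappa_i+2\sum_i\frac{(\beta_i-\kappa_i)^2}{\kappa_i}
\ge1-4\delta+\Big(\sum_i|\beta_i-\kappa_i|\Big)^2 .
\]
Letting $\delta\to0$ proves (i).

Under the assumption of (ii), the same estimates force $\sum_i|\beta_i-\kappa_i|\to0$ as $\delta\to0$. We also have $\sum_i|\kappa_i-\int\chi_i^2d\kappa|\le2\delta$, and the diameters of the $D_i$ tend to zero. Hence $\kappa$ and $Z^{-1}s^{1/3}m$ give the same integral to every continuous function.
\end{proof}

\section{Construction of almost optimal ensembles}\label{Con}

\subsection{A piece of lattice}
A lattice with smoothly varying weights has a potential that can be estimated at every point.

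\begin{lemma}\label{poisson}
Let $z$ be an $(n,\delta)$-chart and $w\ge0$ a smooth function supported in its domain. Put
\[
\lambda_k:=\frac1k\sum_{x:\ z(x)\in k^{-1/2}\Lambda}w(x)\,\delta_x .
\]
Then $\int\varphi\,d\lambda_k=\int\varphi wn\,dm+O(k^{-3})$ for smooth $\varphi$, and, uniformly in $u\in S^2$,
\[
T(\lambda_k-wnm)(u)\le(1+\delta)^3\,\frac{C\,w(u)}{n(u)\,k^2}+o(k^{-2}).
\]
\end{lemma}

\begin{proof}
If $\Phi$ is continuous and compactly supported in $\R^2$, with $\widehat\Phi(\xi)=O(|\xi|^{-4})$, then Poisson summation gives
\begin{equation}\label{psum}
\frac1k\sum_{z\in k^{-1/2}\Lambda}\Phi(z)-\int\Phi(z)\,dz=\sum_{v\in\Lambda^*\setminus\{0\}}\widehat\Phi\big(\sqrt k\,v\big).
\end{equation}
For smooth $\Phi$ the right-hand side is $O(k^{-3})$. This proves the first assertion. It also proves the second one for $u$ outside a compact neighbourhood $U$ of the support of $w$, which we choose inside the chart.

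Let $u\in U$. Regard $q:=1-u\cdot x$ and $\Phi:=wq\ln q$ as functions of $z=z(x)$, and put $y:=z-z(u)$. Then $q=q_0+O(|y|^3)$ with $q_0=\frac12y\cdot Hy$. By \eqref{chart}, the eigenvalues of the symmetric matrix $H$ lie within a factor $1+\delta$ of $4\pi/n(u)$. Let $\Delta_H:=\sum_{i,j}(H^{-1})_{ij}\partial_i\partial_j$. The planar bilaplacian of $|y|^2\ln|y|$ is $8\pi\delta_0$, so a linear change of variables gives
\[
\Delta_H^2(q_0\ln q_0)=8\pi(\det H)^{-1/2}\delta_{z(u)} .
\]

Near $y=0$, the derivatives of order $j\le4$ of $\ln(q/q_0)$ are $O(|y|^{1-j})$. Hence those of $\Phi-w(u)q_0\ln q_0$ are $O(|y|^{3-j}|\ln|y||)$, uniformly in $u$. It follows that
\[
\Delta_H^2\Phi=8\pi(\det H)^{-1/2}w(u)\,\delta_{z(u)}+R_u ,
\]
where $R_u$ is a function supported in a fixed compact set, jointly continuous in $(u,z)$ for $y\ne0$, and $O(|y|^{-3/2})$. Thus $u\mapsto R_u$ maps $U$ continuously into $L^1(\R^2)$. By compactness and the Riemann--Lebesgue lemma, $\widehat R_u(\xi)\to0$ as $|\xi|\to\infty$, uniformly in $u$. Consequently,
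\[
\big|\widehat\Phi(\sqrt k\,v)\big|\le\frac{8\pi(\det H)^{-1/2}w(u)+o(1)}{(4\pi^2k\;v\cdot H^{-1}v)^2}
\le\Big((1+\delta)^3\frac{2w(u)}{\pi^2n(u)}+o(1)\Big)\frac1{k^2|v|^4}
\]
uniformly in $u\in U$ and $v\in\Lambda^*\setminus\{0\}$. Now use \eqref{psum} and \eqref{constC}.
\end{proof}

\subsection{Levelling the potential}
Denote by $p_\aff$ the orthogonal projection of a function $p$ onto the affine functions, that is,
\[
p_\aff(u)=\int(1+3u\cdot x)\,p(x)\,dm(x).
\]

\begin{lemma}\label{level}
Let $p$ be smooth. Let $\mu_k$ be ensembles converging weakly to $sm$, with barycentres $a+o(k^{-2})$, such that $T(\mu_k-sm)\le k^{-2}(p+o(1))$ uniformly. For large $k$ one can move their points, without changing the weights, to obtain ensembles $\mu_k'$ with barycentre exactly $a$ and
\[
T(\mu_k'-sm)\le k^{-2}(p_\aff+o(1))
\]
uniformly. In particular, $\eps(\mu_k')\le k^{-2}(\int p\,dm+o(1))$.
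\end{lemma}

\begin{proof}
Move each point $x$ to $\exp_x(k^{-2}X(x))$, where
\[
X:=\frac1{2s}\nabla(\Delta+2)p .
\]
The integral of a $C^1$ function $\varphi$ then changes by
\[
k^{-2}\Big(\int\nabla\varphi\cdot X\,s\,dm+o(1)\Big)=k^{-2}\Big(-\frac12\int\varphi\,\cL p\,dm+o(1)\Big),
\]
uniformly for $\varphi$ in a compact subset of $C^1(S^2)$. For affine $\varphi$ the main term vanishes, so the barycentre is still $a+o(k^{-2})$. The functions $x\mapsto f(u\cdot x)$ are the rotations of a single $C^1$ function, so they form such a compact subset. Hence the potential changes by
\[
k^{-2}\big(-\tfrac12T\cL p+o(1)\big)=k^{-2}(p_\aff-p+o(1)).
\]

To correct the barycentre, apply the further map $x\mapsto\exp_x(v-(v\cdot x)x)$, where $v\in\R^3$. As a function of $v$, the new barycentre has uniformly bounded second derivatives near $0$. Its differential at $0$ tends to the positive definite matrix $\int(\mathbb I-xx^{\mathsf T})s\,dm$. By the inverse function theorem, it equals $a$ for some $v=o(k^{-2})$. This changes the potential by $o(k^{-2})$. The last assertion follows from Proposition~\ref{bih}(iii).
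\end{proof}

\subsection{Equal weights}
To make the weights equal along the seams we need a uniform version of the theorem on averaging sets of Seymour and Zaslavsky \cite{SZ}. Let $\mathbb D\subset\R^2$ be the closed disc of radius $6$ about the origin, and $\mathcal P$ the space of real polynomials on $\R^2$ of degree at most four.

\begin{lemma}\label{aver}
For every $c\in(0,1)$ there is $N_0$ with the following property. Let $\lambda$ be a probability measure on $\mathbb D$ such that $\int P\,d\lambda\ge c\max_{\mathbb D}P$ for all $P\in\mathcal P$ nonnegative on $\mathbb D$. Then for every $N\ge N_0$ there are $y_1,\dots,y_N\in\mathbb D$ with $N^{-1}\sum_jP(y_j)=\int P\,d\lambda$ for all $P\in\mathcal P$.
\end{lemma}

\begin{proof}
Let $\Psi:\mathbb D\to\R^{14}$ list the nonconstant monomials, let $\mathcal K$ be the convex hull of $\Psi(\mathbb D)$, and put $v:=\int\Psi\,d\lambda$. The partial derivatives of $\Psi$ at interior points span $\R^{14}$. Hence the map $(y_1,\dots,y_{14})\mapsto\frac1{14}\sum_j\Psi(y_j)$ is a submersion somewhere, and its image contains a ball. Let $v_0\in\mathcal K$ be the centre of this ball.

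Put $h:=\lfloor cN/14\rfloor$ and $\theta:=14h/N\le c$. By hypothesis, every affine function nonnegative on $\mathcal K$ is nonnegative at $v':=(v-\theta v_0)/(1-\theta)$. Thus $v'\in\mathcal K$. By Carath\'eodory's theorem and rounding, there are $N-14h$ points of $\mathbb D$ whose images under $\Psi$ sum to $(N-14h)v'+e$, with $|e|$ bounded by an absolute constant. For large $N$ we can find fourteen points whose images have mean $v_0-e/(14h)$. Adding each of them $h$ times, we obtain $N$ points whose images sum to $Nv$.
\end{proof}

\begin{proposition}\label{upper}
There is a constant $K$, depending only on $a$, such that for every $\delta\in(0,1/2)$ and all large $k$ there exist:
\begin{enumerate}[(i)]
\item ensembles with barycentre $a$, at most $(1+2\delta)k$ elements, and excess at most $((1+\delta)^3CZ^3+o(1))k^{-2}$;
\item equiprobable ensembles $\mu_k$ with barycentre $a$ and $k$ elements such that, uniformly,
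\[
T(\mu_k-sm)\le k^{-2}(p_\aff+o(1)),\qquad p=(1+\delta)^3\,C/s+K\psi,
\]
where $\psi\ge0$ is smooth, independent of $k$, and $\int\psi s\,dm\le3\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $n:=s^{1/3}/Z$ in case (i), and $n:=s$ in case (ii). Apply Lemma~\ref{part} with $\kappa=nm$. Let $\mu_k^\circ$ be the sum of the measures of Lemma~\ref{poisson} for the functions $w=\chi_i^2s/n$. Then $\mu_k^\circ-sm$ gives the integral $O(k^{-3})$ to each smooth function, and
\begin{equation}\label{glued}
T(\mu_k^\circ-sm)\le k^{-2}\Big((1+\delta)^3\frac{Cs}{n^2}+o(1)\Big).
\end{equation}

\smallskip
\textsl{Case (i).} The number of atoms of $\mu_k^\circ$ is at most $(\sum_i\kappa(D_i)+o(1))k$, which is less than $(1+2\delta)k$ for large $k$. Divide $\mu_k^\circ$ by its mass $1+O(k^{-3})$ and apply Lemma~\ref{level}. Since $\int sn^{-2}dm=Z^3$, the assertion follows.

\smallskip
\textsl{Case (ii).} The points belonging to at least two of the sets $D_i$ form a closed set of $\kappa$-measure at most $\delta$. Cover it by finitely many small closed caps and join these by arcs. We get a closed connected set $\Omega$ with $\kappa(\Omega)\le2\delta$, outside which every atom of $\mu_k^\circ$ has weight exactly $1/k$. We shall replace the atoms near $\Omega$. Below, $k$ is large in terms of all other data, but the implied constants do not depend on $\delta$ or on the $\chi_i$.

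\smallskip
\textbf{Cells.} Put $R:=\Gamma k^{-1/2}$, where $\Gamma$ is a large constant. Partition $S^2$ into the Voronoi cells of a maximal $2R$-separated set. Each cell contains the open cap of radius $R$ about its centre and lies in the closed cap of radius $2R$. Call two cells adjacent if their closures meet. A cell has a bounded number of neighbours, all contained in the cap of radius $6R$ about its centre. We identify this cap with $\mathbb D$ by normal coordinates divided by $R$.

On such a cap, with centre $x_0$, the functions $\chi_i$ and the differentials of the charts vary by $o(1)$. Each of the lattices present has, in these coordinates, mesh $O(1/\Gamma)$ and $(1+o(1))\Gamma^2s(x_0)/(4\pi)$ points per unit area. Since $\sum_i\chi_i^2=1$, comparison of Riemann sums with integrals gives $k\mu_k^\circ(\mathbb D)=O(\Gamma^2)$ and
\begin{equation}\label{riemann}
k\int_{|y|<1}P\,d\mu_k^\circ\ge\frac{\Gamma^2s(x_0)}{4\pi}\int_{|y|<1}P(y)\,dy-O(\Gamma)\max_{\mathbb D}P
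\end{equation}
for all $P\in\mathcal P$ nonnegative on $\mathbb D$. The constants here depend only on $a$.

\smallskip
\textbf{Rounding the masses.} Call a cell bad if its closure meets $\Omega$. The bad cells form a connected graph; choose a rooted spanning tree. Proceeding from the leaves, let each cell hand over to its parent a part of its original measure, of mass less than $1/k$, so that the total it holds is a multiple of $1/k$. No mass is moved on the sphere in this step. The root then holds a multiple of $1/k$ plus $\mu_k^\circ(S^2)-1=O(k^{-3})$. We remove this discrepancy by rescaling the measure of the root, which changes the potential and the barycentre by $O(k^{-3})$.

Each bad cell now holds a positive measure on its cap $\mathbb D$, of mass $N/k$ with $N$ an integer. It differs from the restriction of $\mu_k^\circ$ to the cell by $O(1/k)$ in total variation. All norms on $\mathcal P$ are equivalent. Hence, by \eqref{riemann}, for large $\Gamma$ the number $N$ is comparable with $\Gamma^2$, and the normalized measure satisfies the hypothesis of Lemma~\ref{aver} with $c$ depending only on $a$. Fix $\Gamma$, depending only on $a$, so that also $N\ge N_0$. Replace the measure held by each bad cell by the $N$ atoms of weight $1/k$ given by that lemma. The result is an equiprobable ensemble with exactly $k$ elements.

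\smallskip
\textbf{The error.} Let $\zeta$ be the change made for one cell. It has total variation $O(1/k)$, is supported in a cap of radius $6R$, and annihilates $\mathcal P$. By Taylor's formula it gives the integral $O(R^5/k)$ to any function with bounded derivatives up to order five. There are $O(k)$ cells, so the new ensembles converge weakly to $sm$ and have barycentres $a+O(k^{-5/2})$.

Let $u$ be at distance $t$ from the centre of the cell, and put $q(x):=1-u\cdot x$. If $t\ge12R$, the fifth derivatives of $q\ln q$ on the cap, in unscaled normal coordinates, are $O(t^{-3})$. Hence $T\zeta(u)=O(R^5t^{-3}/k)$. If $t<12R$, write
\[
q\ln q=q\ln(q/R^2)+q\ln R^2 .
\]
The first term is $O(R^2)$ on the cap, and the second contributes $O(R^5|\ln R|/k)$ to $T\zeta(u)$. In both cases
\[
|T\zeta(u)|=O\big(k^{-2}(1+t/R)^{-3}\big).
\]
The centres are $2R$-separated. So the sum of these errors over the bad cells is at most $Kk^{-2}$ everywhere, with $K$ depending only on $a$, and it is $o(k^{-2})$ outside any fixed neighbourhood of $\Omega$.

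Choose a smooth $\psi\ge0$, equal to one near $\Omega$, with $\int\psi s\,dm\le3\delta$. In view of \eqref{glued}, Lemma~\ref{level} applies with the stated $p$.
\end{proof}

\section{The main theorem}\label{Main}

Let $A_k(\rho)$ be the infimum of the accessible information of ensembles of at most $k$ pure states with average $\rho$. Let $A_k^{\mathrm{eq}}(\rho)$ be the same infimum over $k$ equiprobable, not necessarily distinct, pure states. Similarly, let $W_k$ be the infimum of the informational power of rank-$1$ qubit POVMs with at most $k$ outcomes, and $W_k^{\mathrm{eq}}$ the infimum over the normalized ones with $k$ outcomes.

\begin{theorem}\label{main}
Let $C$ be the constant in \eqref{introW}, and let $k\to\infty$.
\begin{enumerate}[1)]
\item For a fixed qubit state $\rho$ with Bloch vector $a$ of length $r<1$,
\begin{align*}
A_k(\rho)&=Q(\rho)+(1-r^2)^2\Big(\frac{\artanh r}r\Big)^3\,\frac{C+o(1)}{k^2},\\
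A_k^{\mathrm{eq}}(\rho)&=Q(\rho)+\frac{1+r^2}{(1-r^2)^2}\,\frac{C+o(1)}{k^2},
\end{align*}
where $(\artanh r)/r=1$ for $r=0$. For any ensembles of at most $k$ pure states with average $\rho$ that realize the first formula, the counting measures of the Bloch vectors, divided by $k$, converge weakly to the probability measure with density proportional to $(1-a\cdot x)^{-1}$.
\item Both $W_k$ and $W_k^{\mathrm{eq}}$ are equal to
\[
\ln2-\frac12+\frac{C+o(1)}{k^2}.
\]
For any rank-$1$ qubit POVMs $\Pi^{(k)}$ with at most $k$ outcomes that realize this formula, the Bloch vectors become uniformly distributed, and the orthogonal ensemble transmits $W(\Pi^{(k)})-o(k^{-2})$ nats.
\end{enumerate}
\end{theorem}

\begin{proof}
Direct integration gives
\[
Z^3=(1-r^2)^2\Big(\frac{\artanh r}r\Big)^3,\qquad\int s^{-1}dm=\frac{1+r^2}{(1-r^2)^2}.
\]

1) A sequence of ensembles violating either lower bound would have excess $O(k^{-2})$ along a subsequence, and would contradict Proposition~\ref{lower}(i) or (iii). The upper bounds follow from Propositions~\ref{upper} and~\ref{bih}(iii) on letting $\delta\to0$; for the first one, we replace $k$ by $\lfloor k/(1+2\delta)\rfloor$. The limit distribution is given by Proposition~\ref{lower}(ii).

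2) Here $a=0$ and $s=1$. By \eqref{chain}, $W_k^{\mathrm{eq}}\ge W_k\ge A_k(\mathbb I/2)$, which gives the lower bound. In Proposition~\ref{upper}(ii) we have $\psi_\aff\le4\int\psi\,dm\le12\delta$. So the normalized POVMs constructed there satisfy
\begin{equation}\label{maxT}
W\le\max T\mu_k\le Q_0+\big((1+\delta)^3C+12K\delta+o(1)\big)k^{-2},
\end{equation}
and we let $\delta\to0$.

Finally, let $\mu_k$ correspond to $\Pi^{(k)}$. By \eqref{chain}, $\eps_k=O(k^{-2})$. Since $\mu_k$ is centred, $\eps_k-\int V_k\,d\mu_k=E(\mu_k)-Q_0$. Proposition~\ref{lower}(i) and \eqref{chain} now give
\[
Q_0+\frac{C-o(1)}{k^2}\le E(\mu_k)\le A(\mu_k)\le W(\Pi^{(k)})=Q_0+\frac{C+o(1)}{k^2}.
\]
This proves the assertion about the orthogonal ensemble, and Proposition~\ref{lower}(ii) gives the uniform distribution.
\end{proof}

\begin{remark}
The theorem quoted from \cite{OAI} enters only through Lemma~\ref{local}. If one takes $F_\alpha=0$ there, then $\Theta(\alpha)$ is replaced by $1$, and the lower bounds for $A_k$, $A_k^{\mathrm{eq}}$, $W_k$ and $W_k^{\mathrm{eq}}$ follow with $1$ in place of $C$. Thus the order $k^{-2}$, and the leading coefficients up to a factor less than $1.18$, are independent of that theorem. The exact coefficients and the assertions about optimal sequences depend on it.
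\end{remark}

\begin{remark}
For a normalized POVM with $k$ outcomes, the minimal Shannon entropy of the outcomes is $\ln k-\max T\mu$. By \eqref{chain}, \eqref{maxT} and Theorem~\ref{main}, its supremum over normalized rank-$1$ qubit POVMs is
\[
\ln\frac k2+\frac12-\frac{C+o(1)}{k^2}.
\]
This is the strongest entropic uncertainty relation that a single such measurement can satisfy.
\end{remark}

\begin{remark}
The error terms in Theorem~\ref{main} are not claimed to be uniform as $r\to1$. The argument is also specific to qubits. In dimension $d\ge3$ the states orthogonal to a POVM element form a projective hyperplane, so the singularities of the entropy are no longer isolated. We do not know the order of the excess in that case.
\end{remark}

\section{Comparison with highly symmetric POVMs}\label{Comp}

Theorem~\ref{main} shows that $k^2(W-Q_0)$ is the appropriate scale for comparing POVMs of different sizes. Tab.~\ref{tab} expresses on this scale the informational powers computed in \cite{SS}. By Proposition~\ref{simple}, every finite rank-$1$ qubit POVM has a value greater than $1$.

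\begin{table}[ht]
\caption{The scaled excess of informational power, to two decimal places. An asterisk marks the minimizers from Theorem~\ref{few}.}
\label{tab}
\centering
\begin{tabular}{lcc}
\hline\noalign{\smallskip}
Bloch vectors & $k$ & $k^2(W-Q_0)$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
digon$^*$ & $2$ & $2.00$\\
triangle$^*$ & $3$ & $1.91$\\
tetrahedron$^*$ & $4$ & $1.51$\\
octahedron$^*$ & $6$ & $1.36$\\
cube & $8$ & $1.45$\\
cuboctahedron & $12$ & $1.38$\\
icosahedron$^*$ & $12$ & $1.26$\\
dodecahedron & $20$ & $1.48$\\
icosidodecahedron & $30$ & $1.54$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
least informative POVMs & $k\to\infty$ & $1.17$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

The values of the five exact minimizers decrease with $k$, and that of the icosahedron is already within eight per cent of the limit. For large $k$, on the other hand, symmetry becomes an obstacle. An orbit of a finite subgroup of $O(3)$ either has at most $120$ points or lies on two parallel circles. Measures carried by such orbits cannot converge weakly to $m$. By \eqref{weak} and \eqref{chain}, the informational power of finite group covariant rank-$1$ qubit POVMs is therefore bounded away from $\ln2-1/2$, and such a POVM can be the least informative one for only finitely many $k$.

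\end{document}
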